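\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}

\title{Common Time Trends in Many Concurrent Time Series:\\ The Oracle Property at the Minimax Rate\\ without Proportional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When concurrent time series share a few smooth trends, the linear combinations that best reveal the trends are given by Canonical Correlation Analysis (CCA), which needs the trends as input. Haugen, Rajaratnam and Switzer showed that Maximum Autocorrelation Factors (MAF) span the same space without this input. Their theorem concerns population covariances and requires the lagged noise covariance to be a multiple of the noise covariance. We remove the proportionality requirement and prove a finite-sample theorem in which the number $p$ of series may be comparable to their length $n$. The theorem holds for a band-limited version of MAF and for any number of signals. A matching lower bound for one signal shows that its rate is minimax, with no logarithmic loss. In particular, suppose that the signals have autocorrelation at least $1-h^2$ and signal-to-noise ratio at least $\theta\le1$, and that the noise spectrum has smoothness $\alpha\ge1/2$. Then the CCA factors can be recovered if and only if $\theta\gg\sqrt{ph/n}+h^{1+\alpha}$. We also find the exact order of the error of MAF itself, which needs $\theta\gg\sqrt{p/n}$ even in white noise.
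\end{abstract}

\section{Introduction and Preliminaries}

Suppose that $p$ time series are recorded at times $t=1,\dots,n$, and that each is a noisy mixture of the same $q$ unknown trends. We wish to compress the data into $q$ linear combinations that retain the trends. An oracle who knew the trends would regress them on the data. The fitted series span the space of the Canonical Correlation Factors (CCFs). A method that finds this space from the data alone is said to have the \emph{oracle property}. This paper determines when the property can be had, and how accurately.

\subsection{MAF and related methods}

MAF \citep{SG} chooses the linear combinations with the largest lag-one autocorrelations. The main theorem of \citet[Theorem 1]{HRS} states that the first $q$ MAFs and CCFs span the same space if
\begin{equation}\label{prop}
\Cov(\varepsilon(t),\varepsilon(t+1))=k_\varepsilon\Cov(\varepsilon(t))
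\end{equation}
for the noise $\varepsilon(t)$ and every signal has autocorrelation above $k_\varepsilon$. It is a statement about population matrices, and is accompanied by a consistency result for one signal and fixed $p$. Limit laws for fixed $p$ are given by \citet{MNOT} for the closely related AMUSE procedure. For growing $p$, \citet{LYB} and \citet{TL} study methods based on lagged covariances in temporally white noise, and \citet{BG} find the sampling error of CCA when both sets of variables are observed.

Replacing autocorrelation by low-frequency variance is an established idea \citep{SH,WSW}. So are cosine transforms of trending data \citep{MW}, CCA against basis functions \citep{FGP}, and the comparison of a frequency band with its neighbors \citep{NNC}. Our factors combine these ideas with the flat-top principle of \citet{PR}.

The closest error bounds that we know are in two papers. \citet{LY} analyze principal components of time-weighted covariance matrices. They note that for separable noise the bias disappears when the weight matrix is orthogonal to the temporal covariance. \citet{CZ} obtain the minimax rate for singular subspaces of an $m\times p$ matrix in independent homoscedastic noise. Our term $\sqrt{pm}$ has the same origin as theirs, and two of our lower-bound constructions use their Gaussian mixture argument. Neither paper treats the recovery of the CCFs of unobserved signals. Here the noise covariance is arbitrary, and it must be removed by whitening with the same serially dependent sample.

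\subsection{An Illustration}

Let one trend with autocorrelation $k$ enter two series with loadings $b=(1,1)'$. Let the two noise series be independent with unit variances and autocorrelations $\eta$ and $-\eta$. The covariance matrix is $I+bb'$, so the CCA coefficient vector is parallel to $b$. The lagged covariance $kbb'+\operatorname{diag}(\eta,-\eta)$ does not map $b$ to a multiple of $b$ unless $\eta=0$. MAF therefore misses the CCF however long the record is.

Table \ref{tab} shows that there is room for improvement even when \eqref{prop} holds. It concerns a fixed continuously differentiable trend in rescaled time $t/n$, with a fixed signal-to-noise ratio (SNR) $\theta\le 1$.

\begin{table}[ht]\centering
\begin{tabular}{lccc}\hline
 & general $p$ & $p$ fixed & $p\asymp n$\\\hline
MAF, white noise & $\sqrt p\,n^{-1/2}$ & $n^{-1/2}$ & $1$\\
Band factors, proportional noise or not & $\sqrt p\,n^{-5/6}$ & $n^{-5/6}$ & $n^{-1/3}$\\\hline
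\end{tabular}
\caption{Order of the angle to the sample CCF (Theorems \ref{upper} and \ref{maf}).}\label{tab}
\end{table}

\subsection{Summary of results}

In Section \ref{model} we define the band factors and bound their distance from the sample CCFs (Theorem \ref{upper}). The noise need not be proportional, separable or Gaussian. The constants do not depend on $q$, on the noise covariance, or on the ratio of the strongest signal to the weakest. We then show that no procedure has a better rate (Theorem \ref{lower}), which gives a necessary and sufficient condition for the oracle property.

In Section \ref{compare} we prove a sharp finite-sample version of the theorem of \citet{HRS} for MAF itself. In Section \ref{method} we attain the optimal rate without knowing the smoothness or strength of the signals. Section \ref{disc} contains concluding remarks, and the proofs are in the supplemental section.

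\section{The signal-plus-noise model}\label{model}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_{\min}$ for the least singular value. For subspaces of equal dimension, $\sin(\cdot,\cdot)$ is the sine of the largest principal angle, which is a metric. A vector or matrix in this expression stands for its column span.

Let $J=I-\one\one'/n$, let $D$ be the $(n-1)\times n$ first-difference matrix, and put $T=I-D'D/2$. The autocorrelation of a centered series $y\in\R^n$ is $y'Ty/y'y$.\footnote{Centering the differences, as in \citet{HRS}, adds to $T$ a positive semidefinite matrix of norm $1/(n-1)$. Theorem \ref{maf} holds for that version with the same proof.} The eigenvectors of $T$ are $u_0=\one/\sqrt n$ and
\[
u_j(t)=\sqrt{2/n}\,\cos\{\pi j(t-\tfrac12)/n\},\qquad 1\le j<n,
\]
with eigenvalues $\cos(\pi j/n)$. In particular $2j/n\le\|Du_j\|\le\pi j/n$. Put $U_m=(u_1,\dots,u_m)$.

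Let $Z$ be the centered $n\times p$ data matrix divided by $\sqrt n$, and let $P$ be the projection onto its column span. For a symmetric $n\times n$ matrix $\Phi$, the \emph{$\Phi$-factors} are the eigenvectors of $P\Phi P$ on $\spn Z$, in decreasing order of eigenvalue. They are the series $Zw$ that successively maximize $w'Z'\Phi Zw/w'Z'Zw$. They depend only on $\spn Z$, so they are unchanged by invertible recombinations of the series. The MAFs are the $T$-factors, and $\Y_{MAF}$ denotes the span of the first $q$.

\subsection{The model}

Fix $K\ge2$ and $\alpha\ge1/2$. We observe
\[
\mu+BF(t)+\varepsilon(t)\in\R^p,\qquad t=1,\dots,n,\qquad 1\le q<p,\quad p+q\le(1-1/K)n .
\]
The mean $\mu$, the $p\times q$ loading matrix $B$ and the signals $F(t)\in\R^q$ are deterministic and unknown. The $n\times q$ matrix $F$ with rows $F(t)'/\sqrt n$ is normalized by $F'\one=0$ and $F'F=I$. The noise is centered and covariance-stationary, with an unknown positive definite covariance $\Sigma$. We make three assumptions.

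\begin{itemize}
\item[(S)] $F'TF\succeq kI$ and $B'\Sigma^{-1}B\succeq\theta I$, where $0<\theta\le1$. We put $h=\sqrt{1-k}$.
\item[(N1)] The matrices $\Gamma(\tau)=\Sigma^{-1/2}\Cov(\varepsilon(t+\tau),\varepsilon(t))\Sigma^{-1/2}$ satisfy
\[
\sum_{\tau\in\mathbb Z}(1+|\tau|)^\alpha\|\Gamma(\tau)\|\le K,\qquad \sum_{\tau\in\mathbb Z}\Gamma(\tau)e^{i\tau\omega}\succeq K^{-1}I\quad\text{for all }\omega .
\]
\item[(N2)] The noise values are linear combinations of at most countably many independent variables $\xi_a$ with mean $0$ and variance $1$. Each $\xi_a$ has a density bounded by $K$ and satisfies the log-Sobolev inequality $\operatorname{Ent}\varphi(\xi_a)^2\le2K\,\E\varphi'(\xi_a)^2$.
\end{itemize}

Up to end effects, $k$ plays the role of the least signal autocorrelation in \citet{HRS}. We do not need their orthogonality of lagged signals. The number $\theta$ is only a lower bound on the SNRs, which may be arbitrarily large. Assumption (N1) lets different series have different spectra. Assumption (N2) covers Gaussian noise and, for example, linear processes with uniform innovations.

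Since $\|DF\|^2\le2h^2$, expansion in the basis $(u_j)$ gives
\begin{equation}\label{leak}
\|(I-U_mU_m')F\|\le nh/m,\qquad q<nh .
\end{equation}

The sample CCFs span $\Y_{CCA}=\spn(PF)$. For a $q$-dimensional $\Y\subset\spn Z$, the number $\delta=\sin(\Y,\Y_{CCA})$ is also the distance between the two spaces of coefficient vectors, in the inner product given by the sample covariance. Moreover, regressing any combination of the signals on $\Y$ gives an $R^2$ at least $1-\delta^2$ times the $R^2$ obtained from all $p$ series.

\subsection{The oracle property for multiple signals}

Call an integer $m\ge1$ a \emph{bandwidth} if $2^{\lceil\alpha\rceil}m<n$. Put $r=0$ if $m<p$, and $r=\lceil\alpha\rceil$ if $m\ge p$. Define signs $\epsilon_l$ and a matrix $\Phi_m$ by
\begin{equation}\label{window}
\sum_{l=0}^{2^r-1}\epsilon_lz^l=\prod_{j=0}^{r-1}(1-z^{2^j}),\qquad
\Phi_m=\sum_{l=0}^{2^r-1}\epsilon_l\sum_{j=lm+1}^{(l+1)m}u_ju_j' .
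\end{equation}
These are the Prouhet--Thue--Morse signs $+,-,-,+,\dots$, whose cancellation properties are classical \citep{AS}. The \emph{band factors} are the $\Phi_m$-factors. Let $\Y_m$ be the span of the first $q$, and let $\Delta_m$ be the gap between the $q$th and $(q+1)$th eigenvalues. For $m<p$ the criterion is the share of variance in the lowest $m$ frequencies. For $m\ge p$ the next blocks of frequencies are used to cancel the mean contribution of the noise.

Outside Section \ref{compare} we assume $h\le1$. Define
\begin{gather*}
\nu(m)=\frac{\sqrt{pm}}n+\Big(\frac mn\Big)^{1+\alpha},\qquad V(m)=\frac{\nu(m)}\theta,\qquad
\sigma=\sqrt{\frac p{p+n\theta}},\qquad\beta(m)=\frac{nh}m\,\sigma,\\
\rho=\min\Big\{1,\ \inf_{nh\le m\le n}\big[V(m)+\beta(m)\big]\Big\}.
\end{gather*}
Let $m_\circ\in[nh,n]$ be the least real $m\ge nh$ with $V(m)\ge\beta(m)$. As $V$ increases and $\beta$ decreases,
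\begin{equation}\label{balance}
\min\{1,V(m_\circ)\}\le\rho\le2\min\{1,V(m_\circ)\}.
\end{equation}

\begin{thm}\label{upper}
Assume (S), (N1) and (N2), and let $s\ge1$. There are $C,c>0$, depending only on $K,\alpha,s$, such that for every bandwidth $m\ge2nh$, with probability at least $1-e^{-s\min(m,p)}$,
\begin{equation}\label{main}
\sin(\Y_m,\Y_{CCA})\le C\{V(m)+\beta(m)\}.
\end{equation}
On the same event, $\Delta_m\ge c\theta$ if $V(m)+\beta(m)\le c$, and $\Delta_m\le C\{\lambda_{\min}(B'\Sigma^{-1}B)+\nu(m)\}$.
\end{thm}

If $\rho$ is below a constant, every integer in $[2m_\circ,4m_\circ)$ is a bandwidth and gives an error of at most $C\rho$. Otherwise that bound is trivial. The next theorem shows that it cannot be improved.

\begin{thm}\label{lower}
Let $q=1$, $10/n\le h\le1$ and $n\ge n_0(K)$. There is $c=c(K,\alpha)>0$ with the following property. For every line $\widehat\Y\subset\R^n$ computed from the data, there is a model with Gaussian noise satisfying (S) and (N1) under which
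\[
\Pr\{\sin(\widehat\Y,\Y_{CCA})\ge c\rho\}\ge1/10 .
\]
\end{thm}

\begin{proof}[Proof of Theorems \ref{upper} and \ref{lower}] See Appendix \ref{proofs}.\end{proof}

\begin{cor}\label{iff}
Let $n\to\infty$, with $p$, $\theta$ and $h\in[10/n,1]$ depending on $n$. There is a procedure with $\sin(\widehat\Y,\Y_{CCA})\to0$ in probability, uniformly over the model and over the known value of $q$, if and only if
\[
\frac{\sqrt{ph/n}+h^{1+\alpha}}{\theta}\longrightarrow0 .
\]
\end{cor}

\begin{proof}
The displayed quantity is $V(nh)$, and $\rho\ge\min\{1,V(nh)\}$. If $V(nh)\to0$, the choice $m=nh\,V(nh)^{-1/(2+2\alpha)}$ shows that $\rho\to0$. Now apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

\section{Comparison with MAF}\label{compare}

For any $k_\varepsilon\in[-1,1]$, measure the departure from \eqref{prop} by $\eta=\|\{\Gamma(1)+\Gamma(1)'\}/2-k_\varepsilon I\|$.

\begin{thm}\label{maf}
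(a) Assume (S), (N1), (N2) and $k>k_\varepsilon$, and let $s\ge1$. With probability at least $1-e^{-sp}$,
\[
\sin(\Y_{MAF},\Y_{CCA})\le C(K,s)\,\frac{\eta+\sqrt{p/n}}{(k-k_\varepsilon)\,\theta}.
\]
(b) Let the noise be Gaussian and independent over time, and let $q=1$, $B'\Sigma^{-1}B=\theta\le1$ and $n\ge n_0(K)$. For every signal $F$, with probability at least $0.9$,
\[
\sin(\Y_{MAF},\Y_{CCA})\ge c(K)\min\{1,\sqrt{p/n}/\theta\}.
\]
\end{thm}

\begin{proof} See Appendix \ref{proofs}.\end{proof}

With $\eta=0$, part (a) is the finite-sample form of the theorem of \citet{HRS}. Part (b) shows that no amount of smoothness lets MAF pass the threshold $\theta\asymp\sqrt{p/n}$. When $p\asymp n$ its error is of order one for every $\theta\le 1$, whereas $\rho\asymp\min\{1,(h/\theta^2)^{1/3}\}$.

\section{The methodology on sampled time series}\label{method}

Band factors require one generalized eigenvalue problem, as MAF does. The best bandwidth depends on $h$ and $\theta$, but by Theorem \ref{upper} the observed gap $\Delta_m$ can stand in for $\theta$. Algorithm \ref{alg} uses this in the comparison rule of \citet{Lep}.

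\begin{algorithm}[ht]
\caption{Band factors with selection of the bandwidth}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Z$, $q$, $\alpha$ and a constant $A$. Below, $m$ and $m'$ range over the bandwidths that are powers of two.
\STATE For each $m$, solve $Z'\Phi_mZw=\lambda Z'Zw$ to obtain $\Y_m$ and $\Delta_m$.
\STATE Put $R_m=A\nu(m)/\Delta_m\in(0,\infty]$.
\STATE Find the least $\widehat m$ such that $\sin(\Y_m,\Y_{m'})\le R_m+R_{m'}$ for all $m,m'\ge\widehat m$.
\ENSURE $\widehat\Y=\Y_m$ for an $m\ge\widehat m$ that minimizes $R_m$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{adapt}
Assume (S), (N1) and (N2), and let $s\ge1$ and $A\ge A_0(K,\alpha,s)$. With probability at least $1-2e^{-s}-e^{-sp}\log_2n$, Algorithm \ref{alg} gives $\sin(\widehat\Y,\Y_{CCA})\le C(K,\alpha,s)A\rho$.
\end{thm}

\begin{proof}
Since $\rho$ decreases in $\theta$, we may take $\theta=\min\{1,\lambda_{\min}(B'\Sigma^{-1}B)\}$. We may also assume that $\rho$ is small. Let $m_*$ be the power of two in $[2m_\circ,4m_\circ)$. By a union bound, the events of Theorem \ref{upper} hold for all $m\ge m_*$ with the stated probability. For these $m$ we have $\beta(m)\le V(m)$ and, since $\Delta_m\le2$, also $\Delta_m\le C\{\theta+\nu(m)\}$. Therefore
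\[
\sin(\Y_m,\Y_{CCA})\le\min\{1,CV(m)\}\le C'\nu(m)/\{\theta+\nu(m)\}\le R_m .
\]
It follows that $\widehat m\le m_*$ and that the error of $\widehat\Y$ is at most $3R_{m_*}$. Finally $\Delta_{m_*}\ge c\theta$, so $R_{m_*}\le CAV(m_*)\le C'A\rho$.
\end{proof}

\section{Discussion}\label{disc}

For smooth trends, the oracle property does not depend on proportional noise, and it survives when the number of series is comparable to their length. In both situations lag-one autocorrelation has to be replaced by another criterion. The band factors keep the invariance of MAF and attain the best possible rate. If $k$ is not close to one but \eqref{prop} is known to hold, Theorem \ref{maf}(a) is the relevant guarantee.

The results have limits. A population identity needs only second moments, while our finite-sample bounds use (N1) and (N2). The number $q$ is taken as known. The lower bound is proved for $q=1$, so it shows optimality among bounds that are uniform in $q$. We have not tried to optimize the constants.

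\section*{Supplemental section}
\appendix

\section{Estimates for the noise}\label{noise}

Constants $C,c$ depend only on $K,\alpha,s$ and may change from line to line. The upper bounds are trivial for bounded $n$, so we assume $n\ge2K$. By invariance we take $\Sigma=I$. Then
\[
Z=FB'+X,\qquad X=n^{-1/2}\sum_a\xi_aM_a,\qquad M_a\in\HH=\{M\in\R^{n\times p}:\one'M=0\}.
\]
Give $\HH$ the Frobenius inner product. By (N1), the covariance operator $\mathcal C=\sum_a\langle M_a,\cdot\rangle M_a$ on $\HH$ has its spectrum in $[1/K,K]$. We call $X$ \emph{regular} whenever it has such a representation with $\xi_a$ as in (N2), whether or not it comes from a stationary series.

We use four published facts. In the first three, $\xi$ is a finite vector as in (N2).
\begin{itemize}
\item[(F1)] For $l\ge2$ and smooth $\varphi$, $\|\varphi(\xi)-\E\varphi(\xi)\|_{L^l}\le C\sqrt l\,\big\|\|\nabla\varphi(\xi)\|\big\|_{L^l}$ (\citealp{AiS}; see \citealp[inequality (3)]{AW}). In particular $\xi$ is sub-Gaussian.
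\item[(F2)] $|\xi'A\xi-\tr A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$ \citep{RV1}.
\item[(F3)] An orthogonal projection of $\xi$ of rank $d$ has density at most $C^d$ \citep{RV2}.
\item[(F4)] If $A\succeq0$ has rank $q$ and least nonzero eigenvalue $\lambda$, and $N$ is symmetric, then the sine between $\spn A$ and a leading $q$-dimensional eigenspace of $A+N$ is at most $2\|N\|/\lambda$ \citep{DK}.
\end{itemize}

It suffices to prove the two lemmas below for finitely many $\xi_a$. Indeed, replacing the tail of the series by a Gaussian matrix with the same covariance preserves $\mathcal C$ and gives approximations that converge to $X$ in law. The events concerned are closed (in Lemma \ref{iso}, after intersection with $s_{\min}(X)\ge c$), so the bounds pass to the limit. In the same way (F3) shows that $X$ has a density on $\HH$. Hence $Z$ has rank $p$ and $PF$ has rank $q$ almost surely.

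\begin{lem}\label{basic}
Let $X$ be regular, and let $G\in\R^{n\times d}$ and $\Phi=\Phi'$ be deterministic.
\begin{itemize}
\item[(a)] For $l\ge2$, $\big\|\|X'G\|\big\|_{L^l}\le C\|G\|\sqrt{(p+d+l)/n}$.
\item[(b)] With probability at least $1-e^{-sp}$, $\|X'\Phi X-\E X'\Phi X\|\le C(\|\Phi\|_F\sqrt p+\|\Phi\|p)/n$.
\item[(c)] Suppose $G'G=I$, $G'\one=0$ and $d\le q$. With probability at least $1-e^{-sn}$, we have $\|X\|\le C$ and $\|Gx+Xw\|\ge c(\|x\|+\|w\|)$ for all $x,w$.
\end{itemize}
\end{lem}

\begin{proof}
For a unit vector $w$ we have $\sqrt nXw=L_w\xi$, where $J/K\preceq L_wL_w'\preceq KJ$. Parts (a) and (b) follow from (F1) and (F2) by union bounds over $1/4$-nets of the unit spheres.

For (c), let $Q$ project onto the orthogonal complement of $\one$ and $G$. Its rank $d'$ is at least $p+n/(2K)$. By (F3), $\Pr(\|QXw\|\le2\delta)\le(C\delta)^{d'}$ for unit $w$ and $0<\delta<1$. By (a), $\|X\|\le C_1$ outside probability $e^{-sn}/2$. A $(\delta/C_1)$-net gives
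\[
\Pr\{s_{\min}(QX)<\delta,\ \|X\|\le C_1\}\le(3C_1/\delta)^p(C\delta)^{d'}\le C_2^n\delta^{n/(2K)},
\]
which is at most $e^{-sn}/2$ for a small constant $\delta$. Off these events, $\|Gx+Xw\|\ge\delta\|w\|$ and $\|x\|\le\|Gx+Xw\|+C_1\|w\|$.
\end{proof}

Let $P_X$ be the projection onto $\spn X$. On the event in (c) with $G=F$, for all $w$ and $v$,
\begin{equation}\label{proj}
\|Zw\|\ge c\|w\|,\qquad\|Pv\|\le C\|BF'v+X'v\|,\qquad\|P_Xv\|\le C\|X'v\| .
\end{equation}

The next lemma is the main tool when $p$ is large. It says that the span of the noise treats all low frequencies alike, with an error much smaller than the obvious bound $p/n$. The proof uses two standard devices of random matrix theory, linearization of the resolvent \citep[as in][]{KY} and interpolation with a Gaussian matrix \citep[as in][]{LP}.

\begin{lem}\label{iso}
Assume (N1) and (N2). Let $q\le m\le p$ and $U=U_m$, and let $O$ be a deterministic $p\times q$ matrix with orthonormal columns. There is a deterministic $\gamma\in[cp/n,1-c]$ such that, with probability at least $1-e^{-sm}$,
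\[
\|U'P_XU-\gamma I\|\le C\sqrt{pm}/n,\qquad\|U'X(X'X)^{-1}O\|\le C\sqrt{m/n}.
\]
\end{lem}

\begin{proof}
Put $\lambda=\sqrt{m/n}$.

\medskip\noindent\textbf{Part I: A Gaussian comparison model.}
Let $S_\tau$ be the $n\times n$ shift matrix, with entries $1\{t-t'=\tau\}$. A unit vector $u\in\spn U$ has $\|u\|_\infty^2\le2m/n$ and $\|Du\|\le\pi m/n$. Treating the $|\tau|$ boundary entries separately gives
\[
\|S_\tau u-u\|^2\le\min\{4,\ 2|\tau|m/n+(\pi\tau m/n)^2\}\le12|\tau|\lambda^2 .
\]
Let $\HH_1\subset\HH$ consist of the matrices with columns in $\spn U$, and put $\Omega=\sum_\tau\Gamma(\tau)$. Since $\mathcal C(M)=J\sum_\tau S_\tau M\Gamma(\tau)'$ and $\alpha\ge1/2$, we have $\|\mathcal C(M)-M\Omega\|_F\le C\lambda\|M\|_F$ on $\HH_1$.

Define $\mathcal C_0$ to be $M\mapsto M\Omega$ on $\HH_1$ and the compression of $\mathcal C$ on $\HH_1^\perp$. Its spectrum is in $[1/K,K]$, and $\|\mathcal C-\mathcal C_0\|\le C\lambda$. Let $X^0$ be centered Gaussian with covariance $\mathcal C_0/n$, independent of $X$. Each $X^t=\sqrt tX+\sqrt{1-t}X^0$, $0\le t\le1$, is regular.

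\medskip\noindent\textbf{Part II: Concentration.}
For any regular $X$ put $W=(X'X+\lambda I)^{-1}$ and
\[
R=\begin{pmatrix}I&X\\X'&-\lambda I\end{pmatrix}^{-1}=\begin{pmatrix}I-XWX'&XW\\WX'&-W\end{pmatrix},\qquad\kappa=\|R\| .
\]
We always have $\kappa\le2/\lambda$, and by Lemma \ref{basic}(c) $\kappa\le C$ outside probability $e^{-n}$. So for $l\le4(s+6)m$,
\[
\|\kappa\|_{L^l}\le C+2\sqrt{n/m}\,e^{-n/l}\le C' .
\]
Fix a unit vector $(x,y)\in\R^m\times\R^q$. Put $e=(Ux,\sqrt{p/n}\,Oy)$, $\varphi(X)=e'Re$ and $z=(z_1,z_2)=Re$. Then
\begin{equation}\label{z}
\|z_1\|\le\kappa,\qquad\|z_2\|\le\kappa\big(\|X'Ux\|+\sqrt{p/n}\big).
\end{equation}
For $M\in\HH$ let $N=n^{-1/2}\left(\begin{smallmatrix}0&M\\M'&0\end{smallmatrix}\right)$. The first three derivatives of $\varphi$ in the direction $M/\sqrt n$ are
\begin{equation}\label{der}
-z'Nz,\qquad2z'NRNz,\qquad-6z'NRNRNz .
\end{equation}
The squared gradient of $\varphi$ in $\xi$ is therefore $4n^{-1}\sum_a(z_1'M_az_2)^2\le4K\|z_1\|^2\|z_2\|^2/n$. By (F1), \eqref{z}, Lemma \ref{basic}(a) and H\"older's inequality,
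\begin{equation}\label{conc}
\|\varphi(X)-\E\varphi(X)\|_{L^l}\le C\sqrt{pm}/n\qquad\text{for } l=(s+6)m .
\end{equation}

\medskip\noindent\textbf{Part III: Comparison of means.}
The quadratic form $\mathcal Q(M)=\|Nz\|^2=(\|Mz_2\|^2+\|M'z_1\|^2)/n$ has trace at most $\|z_2\|^2+(p/n)\|z_1\|^2$. Hence, at every $X^t$,
\begin{equation}\label{trace}
\E[(\kappa+\kappa^2)\tr\mathcal Q]\le Cp/n .
\end{equation}
Let $\mathcal H$ be the Hessian of $\varphi$ with respect to $\sqrt nX$. By \eqref{der}, $|\mathcal H(M,M)|\le2\kappa\mathcal Q(M)$. Summing over an eigenbasis shows that $\mathcal H$ has nuclear norm at most $2\kappa\tr\mathcal Q$.

Write $\partial_a$ for the derivative in the direction $M_a/\sqrt n$. Taylor expansion at zero gives, for smooth $\psi$,
\[
|\E\xi_a\psi(\xi_a)-\E\psi'(\xi_a)|\le\E\Big[(1+|\xi_a|)^3\sup_{|v|\le|\xi_a|}|\psi''(v)|\Big].
\]
Use this for each $\xi_a$ conditionally on the other variables, and use Gaussian integration by parts for $X^0$. We obtain
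\begin{equation}\label{interp}
\Big|\frac d{dt}\E\varphi(X^t)\Big|\le\frac12\big|\E\tr\{(\mathcal C-\mathcal C_0)\mathcal H\}\big|
+\sum_a\E\Big[(1+|\xi_a|)^3\sup_{|v|\le|\xi_a|}\big|\partial_a^3\varphi(X^t|_{\xi_a=v})\big|\Big].
\end{equation}
The first term is at most $C\lambda p/n$ by \eqref{trace}.

For the second, note that $\|M_a\|_F^4\le\langle\mathcal CM_a,M_a\rangle\le K\|M_a\|_F^2$. So the matrix $N_a$ belonging to $M_a$ has norm at most $\sqrt{K/n}$, and $|\partial_a^3\varphi|\le Cn^{-1/2}w_a$ with $w_a=\kappa^2\mathcal Q(M_a)$. Moreover $\kappa\|N_a\|\le2\sqrt K$ at every value of $X$. If $X$ moves by $vM_a/\sqrt n$, the new quantities satisfy
\[
\widetilde R=(I-v\widetilde RN_a)R,\qquad N_a\widetilde z=(I-vN_a\widetilde R)N_az .
\]
Thus $w_a$ changes by a factor of at most $(1+C|v|)^4$ in either direction. Its value $w_a^0$ at $\xi_a=0$ is independent of $\xi_a$. The $a$th summand in \eqref{interp} is therefore at most $Cn^{-1/2}\E w_a^0$, while $\E w_a\ge\E(1+C|\xi_a|)^{-4}\,\E w_a^0\ge c\,\E w_a^0$. Since $\sum_a\mathcal Q(M_a)\le K\tr\mathcal Q$, the sum is at most $Cp/n^{3/2}$. We conclude that
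\begin{equation}\label{mean}
|\E\varphi(X)-\E\varphi(X^0)|\le C\lambda p/n\le C\sqrt{pm}/n .
\end{equation}

\medskip\noindent\textbf{Part IV: Conclusion.}
The law of $X^0$ is invariant under left multiplication by orthogonal matrices that fix $(\spn U)^\perp$ pointwise. At $X=X^0$ we therefore have $\E U'XWX'U=\gamma I$ for some $\gamma$, and $\E U'XWO=0$. Lemma \ref{basic}(c) with $G=u_1$ gives $\gamma\le\E u_1'P_{X^0}u_1\le1-c$. By the Cauchy--Schwarz inequality,
\[
\gamma\ge\E\frac{\|u_1'X^0\|^2}{1+\|X^0\|^2}\ge\frac{(\E\|u_1'X^0\|)^2}{1+\E\|X^0\|^2}\ge\frac{cp}n .
\]
Apply \eqref{conc}, \eqref{mean} and Markov's inequality on a $1/4$-net of unit vectors $(x,y)$, of size at most $81^m$. The quadratic form $\varphi(X)$ in $(x,y)$ then differs from $\E\varphi(X^0)$ by at most $C\sqrt{pm}/n$ in operator norm, outside probability $e^{-(s+1)m}$. Its blocks give
\[
\|U'XWX'U-\gamma I\|\le C\sqrt{pm}/n,\qquad\|U'XWO\|\le C\lambda .
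\]
Outside a further probability $e^{-(s+1)m}$, Lemma \ref{basic} gives $\|W-(X'X)^{-1}\|\le C\lambda$ and $\|X'U\|\le C\sqrt{p/n}$. So $W$ may be replaced by $(X'X)^{-1}$ in both bounds.
\end{proof}

\section{Proofs}\label{proofs}

We intersect a bounded number of events from Appendix \ref{noise}, increasing $s$ by a constant to pay for the union bound. We also use that, for $n\times q$ matrices $G_1,G_2$ of rank $q$ and any $q\times q$ matrix $M$,
\begin{equation}\label{sine}
\sin(G_1,G_2)\le\|G_1-G_2M\|/s_{\min}(G_1).
\end{equation}

\begin{lem}\label{square}
Let $\Phi$ be deterministic and symmetric, with $\|\Phi\|\le2$ and $\Lambda=F'\Phi F\succeq gI$, $g>0$. Put $\widetilde F=\Phi F\Lambda^{-1}$, and let
\[
\nu\ge\|\E X'\Phi X\|+\|\Phi\|_F\sqrt p/n+p/(ng).
\]
With probability at least $1-e^{-sp}$, the span $\Y$ of the first $q$ $\Phi$-factors satisfies
\[
\sin(\Y,\Y_{CCA})\le C\Big\{\frac\nu{g\theta}+\|\widetilde F-F\|\sqrt{\frac p{n\theta}}\Big\}.
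\]
On this event the $q$th eigenvalue gap is at most $C\{\lambda_{\min}(B'B)+\nu/g\}$, and it is at least $cg\theta$ if $\nu\le cg\theta$.
\end{lem}

\begin{proof}
By Lemma \ref{basic} we may assume \eqref{proj}, $\|X\|\le C$, $\|X'\Phi X\|\le C\nu$, and $\|X'G\|\le C\|G\|\sqrt{p/n}$ for $G=F,\ \Phi F,\ \widetilde F-F$. The matrix $\Phi^\circ=\Phi-\widetilde F\Lambda\widetilde F'$ annihilates $F$, so $Z'\Phi^\circ Z=X'\Phi^\circ X$. By \eqref{proj},
\begin{equation}\label{split}
P\Phi P=P\widetilde F\Lambda\widetilde F'P+P\Phi^\circ P,\qquad\|P\Phi^\circ P\|\le C\big(\|X'\Phi X\|+\|X'\Phi F\|^2/g\big)\le C\nu .
\end{equation}
Also $F'(\widetilde F-F)=0$ and $\|\widetilde F-F\|\le2/g$, so
\begin{equation}\label{tilde}
\|P(\widetilde F-F)\|\le C\|\widetilde F-F\|\sqrt{p/n}\le C\sqrt{\nu/g}.
\end{equation}
By \eqref{proj} and \eqref{tilde}, $s_{\min}(P\widetilde F)^2\le C\{\lambda_{\min}(B'B)+\nu/g\}$. With \eqref{split} this proves the upper bound on the gap.

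For the other claims we may assume $\nu\le cg\theta$ with $c$ small, and then $p/(n\theta)$ is small. For a unit $x\in\R^q$ put $w=B(B'B)^{-1}x$. We have $\|w\|\le\theta^{-1/2}$ and $Zw=Fx+Xw$. Thus $\langle Fx,Zw\rangle\ge1/2$ and $\|Zw\|\le C\theta^{-1/2}$, which gives $s_{\min}(PF)\ge c\sqrt\theta$. By \eqref{tilde} the same holds for $P\widetilde F$. The first term of \eqref{split} therefore has rank $q$ and nonzero eigenvalues at least $cg\theta$. Now use (F4), \eqref{sine} and \eqref{tilde}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $U=U_m$ and $\nu=\nu(m)$. Except for the upper bound on $\Delta_m$, we may assume that $V(m)+\beta(m)$ is small.

\medskip\noindent\textbf{Part I: The case $m\ge p$.}
The matrix $\Phi_m$ has norm one and is the identity on $\spn U$. By \eqref{leak}, $\Lambda\succeq I/2$ and
\[
\|\widetilde F-F\|=\|(I-FF')(\Phi_m-I)F\Lambda^{-1}\|\le4nh/m .
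\]
Next, $\E X'\Phi_mX=n^{-1}\sum_{|\tau|<n}\tr(\Phi_mS_\tau)\Gamma(\tau)$. If $u_j$ is extended to all integers by its formula, then $\sum_{t=1}^nu_j(t)u_j(t+\tau)=\cos(\pi j\tau/n)$. Hence $|u_j'S_\tau u_j-\cos(\pi j\tau/n)|\le2|\tau|/n$. Using \eqref{window} with $z=e^{i\pi m\tau/n}$, and $r\ge\alpha$, we find for $|\tau|<n$ that
\[
|\tr(\Phi_mS_\tau)|\le m\prod_{j<r}|1-z^{2^j}|+Cm|\tau|/n\le Cm\big\{(|\tau|m/n)^\alpha+(|\tau|/n)^{1/2}\big\}.
\]
By (N1), $\|\E X'\Phi_mX\|\le C\{(m/n)^{1+\alpha}+m/n^{3/2}\}\le C\nu$. Since $\|\Phi_m\|_F^2=2^rm$ and $p/n\le\nu$, Lemma \ref{square} applies with $g=1/2$ and with $C\nu$ in place of $\nu$. When $V(m)\le1$ we have $n\theta\ge p$, so $\sqrt{p/(n\theta)}\le\sqrt2\sigma$. All the claims follow.

\medskip\noindent\textbf{Part II: The case $m<p$.}
Here $\Phi_m=UU'$, and $q<m$ by \eqref{leak}. The leading $m$ eigenvalues of $P\Phi_mP$ are those of $U'PU$, and an eigenvector $x$ of the latter gives the factor $PUx$. We work on the events of Lemma \ref{basic}(c) and Lemma \ref{iso}, with $O$ an orthonormal basis of $\spn B$. By Lemma \ref{basic}(a) we may also assume
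\begin{equation}\label{UF}
\|X'v\|\le C\sqrt{p/n}\,\|v\|\qquad\text{for all }v\in\spn(U,F).
\end{equation}

Complete $O$ to an orthogonal matrix $(O,O_\perp)$. Let $P_2$ project onto the span of $ZO_\perp=XO_\perp$, and put $X_1=(I-P_2)XO$. Partitioned regression gives
\[
X(X'X)^{-1}O=X_1(X_1'X_1)^{-1},\qquad P_X=P_2+X_1(X_1'X_1)^{-1}X_1' .
\]
The singular values of $X_1$ lie in $[c,C]$, and $m/n\le\nu$. So Lemma \ref{iso} gives $\|U'X_1\|\le C\sqrt{m/n}$ and $\|U'P_2U-\gamma I\|\le C\nu$.

Put $H=B'O$, so that $s_{\min}(H)^2=\lambda_{\min}(B'B)\ge\theta$. Then $P=P_2+\Pi$, where $\Pi$ projects onto the span of
\[
G=(I-P_2)ZOH^{-1}=(I-P_2)F+X_1H^{-1}.
\]
We have shown that
\begin{equation}\label{low}
\|U'PU-\gamma I-U'\Pi U\|\le C\nu .
\end{equation}
Take a unit $x$ with $\|Hx\|=s_{\min}(H)$. The vector $y=GHx$ has the form $Zw$ with $\|w\|\ge1$, so $\|y\|\ge c$. Also $\|U'y\|\le s_{\min}(H)+C\sqrt{m/n}$. The $q$th eigenvalue of $U'\Pi U$ is at most $\|U'y\|^2/\|y\|^2$, and the next is zero. With \eqref{low} this proves the upper bound on $\Delta_m$.

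By \eqref{proj}, \eqref{UF} and \eqref{leak}, $\|U'P_2(I-UU')F\|\le C(p/n)(nh/m)\le C\beta(m)$. Hence
\begin{equation}\label{UG}
\|U'G-(1-\gamma)U'F\|\le C\big\{\nu+\beta(m)+\sqrt{m/(n\theta)}\big\}.
\end{equation}
The right side is small, because $m/(n\theta)\le V(m)$. As $1-\gamma\ge c$ and $s_{\min}(U'F)\ge1/2$, we get $s_{\min}(U'G)\ge c$. Since $\|G\|\le C\theta^{-1/2}$ and $\Pi\succeq GG'/\|G\|^2$, the matrix $U'\Pi U$ has range $\spn(U'G)$ and $q$ eigenvalues of at least $c\theta$. By \eqref{low}, $\Delta_m\ge c\theta$, and the $q$th eigenvalue of $U'PU$ is at least $c(p/n+\theta)$.

Let $A$ hold the $q$ leading orthonormal eigenvectors of $U'PU$. By (F4), \eqref{UG} and \eqref{leak},
\[
\|(I-FF')UA\|=\sin(UA,F)\le C\big\{V(m)+nh/m+\sqrt{m/(n\theta)}\big\}.
\]
The columns of $(I-FF')UA$ lie in $\spn(U,F)$ and are orthogonal to $F$. So \eqref{sine}, \eqref{proj} and \eqref{UF} give
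\[
\sin(\Y_m,\Y_{CCA})\le\frac{\|P(I-FF')UA\|}{s_{\min}(PUA)}\le C\sigma\big\{V(m)+nh/m+\sqrt{m/(n\theta)}\big\}.
\]
Finally $\sigma\le1$ and $\sigma\sqrt{m/(n\theta)}\le\sqrt{pm}/(n\theta)\le V(m)$, which proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $a=n\theta$ and $m_0=nh\ge10$, so that $aV(m)=\sqrt{pm}+m(m/n)^\alpha$. Part I is a reduction, Parts II--IV give three constructions, and Part V shows that they cover all cases. We no longer normalize $\Sigma$.

\medskip\noindent\textbf{Part I: Reduction and tools.}
The raw data will be $Y=fb'+E\in\R^{n\times p}$, with Gaussian noise $E$. The signal is $Jf/\|Jf\|$, and (S) holds if
\begin{equation}\label{adm}
\|Df\|\le h\|Jf\|,\qquad\|Jf\|^2\,b'\Sigma^{-1}b\ge a .
\end{equation}
The noise autocovariance will be $1\{\tau=0\}I+\Xi(\tau)$, with $\Xi(\tau)$ symmetric, even in $\tau$, and
\begin{equation}\label{pert}
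\sum_\tau(1+|\tau|)^\alpha\|\Xi(\tau)\|\le1/4 .
\end{equation}
This implies (N1) with $K=2$, and $\|\Sigma-I\|\le1/4$.

We put a prior on $f$, $b$ and $\Xi$ under which \eqref{adm} has probability at least $0.95$ and $\E\|f\|^2\|b\|^2\le100a$. A tilde marks a second, conditionally independent draw from the posterior given $Y$. Its joint law with $Y$ is that of the true parameter. We say that the construction \emph{yields} $\delta$ if
\begin{equation}\label{yield}
\Pr\{\sin(Y'Jf,Y'J\widetilde f)\ge\delta\}\ge0.4 .
\end{equation}
It suffices to yield $c\rho$. Indeed, by Lemma \ref{basic}(c) and $a\le n$, the condition number of $JY$ is at most $C$ with probability $0.99$. The same is then true of $JY(Y'JY)^{-1}$, which maps $Y'Jf$ to $Pf$. An injective linear map reduces the sine between two vectors by at most its condition number. So $\sin(Pf,P\widetilde f)\ge\delta/C$ with probability at least $0.39$. By the triangle inequality and symmetry, $\sin(\widehat\Y,Pf)\ge\delta/(2C)$ with probability at least $0.195$. Discarding the parameters that violate \eqref{adm} leaves more than $1/10$.

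By a volume argument, the unit ball of $\R^d$ contains a set $\mathcal V_d$ of $16^d$ points at mutual distances at least $1/16$. Let $v$ be uniform on $\mathcal V_d$, and suppose that each law of $Y$ given $v$ has Kullback--Leibler divergence at most $d/2$ from one fixed law. Since $\widetilde v$ is a randomized estimator of $v$, Fano's inequality gives
\begin{equation}\label{fano}
\Pr(v\ne\widetilde v)\ge1-\frac{d/2+\log2}{d\log16}\ge\frac12 .
\end{equation}
For unit vectors $x,x_0$, the divergence of $N(0,I+\ell xx')$ from $N(0,I+\ell x_0x_0')$ is $\ell^2\sin^2(x,x_0)/\{2(1+\ell)\}$. For bounded $x,\widetilde x$, we have $\sin((1,x),(1,\widetilde x))\ge c\|x-\widetilde x\|$.

For real $m\in[1,n]$, let $\psi(\tau)=(m/n)\exp\{-(m\tau/n)^2\}$, and let $\Psi$ be the positive definite $n\times n$ matrix with entries $\psi(t-t')$. Direct summation gives
\begin{equation}\label{Psi}
\begin{gathered}
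\|\Psi\|\le3,\qquad\tr\Psi=m,\qquad cm\le\tr\Psi^2\le3m,\\
\tr(D\Psi D')\le2m^3/n^2,\qquad\sum_\tau(1+|\tau|)^\alpha\psi(\tau)\le C(n/m)^\alpha .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Part II: Few frequencies.}
\emph{For $L\ge1$ and real $1\le m\le\min(n,Lp)$, we can yield $c_L\min\{\sigma,\beta(m),V(m)\}$.}

Replacing $m$ by $\max\{2,\lfloor m/(2L)\rfloor\}$, it suffices to yield $c\min\{\sigma,\beta(m),\sqrt{pm}/a\}$ for integers $2\le m\le\max(2,p/2)$. Take $\Xi=0$, $b\sim N(0,\ell I)$ with $\ell=100a/p$, and $f=U_mx$. Here $x$ is the unit vector along $(1,\epsilon v)$, the index $v$ is uniform on $\mathcal V_{m-1}$, and
\[
\epsilon=c\min\{1,\ m_0/m,\ \sqrt{pm}/(a\sigma)\}.
\]
Then $\|Df\|\le\pi(1+\epsilon m)/n\le h$, and $\|b\|^2\ge a$ with probability at least $0.95$. Given $v$, the columns of $Y$ are independent $N(0,I+\ell ff')$. The divergence from the law at $v=0$ is at most $Ca^2\sigma^2\epsilon^2/p\le(m-1)/2$, so \eqref{fano} holds.

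Further, $Y'U_m=G(I+\ell xx')^{1/2}$ with $G$ a standard Gaussian $p\times m$ matrix. With probability $0.99$ its condition number is at most $C\sqrt{1+\ell}\le C'/\sigma$. Since $Y'Jf=Y'U_mx$ and $Y'J\widetilde f=Y'U_m\widetilde x$, the construction yields $c\sigma\epsilon$.

\medskip\noindent\textbf{Part III: Uncertain loadings.}
\emph{There is a constant $L_1$ such that, if $\min\{1,V(m_0)\}\ge L_1\sigma$, we can yield $c\min\{1,V(m_0)\}$.}

For $L_1\ge2$ the hypothesis gives $a\ge2p$, hence $\sqrt{p/a}\le\sqrt2\sigma$ and $\sqrt{pm_0}+m_0\ge L_1a\sigma\ge L_1p$. Thus $m_0\ge L_1$ is large.

Take $m=m_0/20$, $\ell=4a/m$ and $f\sim N(0,\ell\Psi)$. The variable $\|Jf\|^2$ has mean at least $\ell(m-3)$ and variance at most $6\ell^2m$. By \eqref{Psi} and the inequalities of Chebyshev and Markov, with probability $0.98$ we have $\|Jf\|^2\ge2a$ and $\|Df\|^2\le200\ell m^3/n^2=2ah^2$. Let $b=b_v$ be the unit vector along $(1,\epsilon v)$, with $v$ uniform on $\mathcal V_{p-1}$ and independent of $f$. Then \eqref{adm} holds on this event. There are two choices of noise.
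\begin{itemize}
\item Take $\Xi=0$ and $\epsilon=c\min\{1,\sqrt{pm}/a\}$. Diagonalizing $\Psi$ shows that the divergence from the law at $v=0$ is at most $\ell^2\epsilon^2\tr\Psi^2/2\le(p-1)/2$.
\item Take $\Xi(\tau)=\ell\psi(\tau)(b_0b_0'-b_vb_v')$ and $\epsilon=c\min\{1,m(m/n)^\alpha/a\}$. Then \eqref{pert} follows from \eqref{Psi}, and the law of $Y$ does not depend on $v$.
\end{itemize}
Use the choice with the larger $\epsilon$. Then \eqref{fano} holds, and $\epsilon\ge c\min\{1,V(m_0)\}\ge cL_1\sigma$ with $c$ independent of $L_1$. Now $Y'Jf=\|Jf\|^2b_v+E'Jf$, and $\|E'Jf\|\le C\sqrt p\,\|Jf\|$ with probability $0.99$. So $\sin(Y'Jf,b_v)\le C\sqrt{p/a}\le C'\epsilon/L_1$ with probability $0.97$, and likewise for the second draw. For large $L_1$ the construction yields $c\epsilon$.

\medskip\noindent\textbf{Part IV: Uncertain fine detail.}
\emph{There is a constant $L_2$ such that, if $\max(m_0,L_2p)\le m\le n$ and $V(m)\le L_1\beta(m)$, we can yield $cV(m)$.}

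Constants may now depend on $L_1$, and $L_2$ is chosen last. The hypothesis implies
\begin{equation}\label{budget}
\sqrt{pm}+m(m/n)^\alpha\le L_1\sqrt{pa}\;m_0/m ,
\end{equation}
so $m$ and $a/p$ are large. Take $b=(1,0,\dots,0)'$ and $f=2\sqrt a\,u_1+\zeta$, where $\zeta\sim N(0,\ell\Psi)$ and $\ell$ will satisfy
\begin{equation}\label{ell}
\ell m\le10^{-4}a(m_0/m)^2 .
\end{equation}
Let $v$ be uniform on $\mathcal V_{p-1}$ and independent of $\zeta$, and let $\Xi(\tau)=\omega\psi(\tau)\left(\begin{smallmatrix}0&v'\\v&0\end{smallmatrix}\right)$ with $0\le\omega\le c_1(m/n)^\alpha$. For small $c_1$, \eqref{pert} holds. With probability $0.98$, $\|\zeta\|^2\le a/100$ and $\|D\zeta\|^2\le ah^2/50$. Since $h\ge10/n$ and $(\Sigma^{-1})_{11}\ge1$, this gives \eqref{adm}.

Write $Y=(y,Y_2)$ with first column $y=f+e$. The law of $(f,e)$ does not depend on $v$. The matrix $Y_2$ is standard Gaussian and independent of $f$. Put $W=\ell\Psi(I+\ell\Psi)^{-1}$ and
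\[
\chi=f-\E(f\mid y)=(I-W)\zeta-We .
\]
Then $\chi\sim N(0,W)$ is independent of $y$, and $f-\widetilde f=\chi-\widetilde\chi$. Therefore
\begin{equation}\label{slope}
\frac{Y_2'Jf}{y'Jf}-\frac{Y_2'J\widetilde f}{y'J\widetilde f}
=\frac{Y_2'J(\chi-\widetilde\chi)}{y'Jf}-\frac{y'J(\chi-\widetilde\chi)}{(y'Jf)(y'J\widetilde f)}\,Y_2'J\widetilde f .
\end{equation}
We have $\E(e'Jf)^2\le5a$, $\E\|Y_2'Jf\|^2\le5pa$ and $\E(y'J\chi)^2\le\E\|f\|^2+\tr W\le6a$. So with probability $0.95$, for both draws,
\[
a\le y'Jf\le10a,\qquad\|Y_2'Jf\|\le C\sqrt{pa},\qquad|y'J\chi|\le C\sqrt a .
\]
The two ratios on the left of \eqref{slope} are then bounded. The last term has norm at most $C\sqrt p/a\le CV(m)/\sqrt m$. As $m$ is large, it remains to choose $\ell$ and $\omega$ so that
\begin{equation}\label{goal}
\Pr\{\|Y_2'J(\chi-\widetilde\chi)\|\ge c\,aV(m)\}\ge0.45 .
\end{equation}
Let $L_3$ be a large constant, chosen after $c_1$.

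Suppose first that $m(m/n)^\alpha\le L_3\sqrt{pm}$. Take $\omega=0$ and $\ell=10^{-4}/L_1^2$, which satisfies \eqref{ell} by \eqref{budget}. Then $\chi-\widetilde\chi\sim N(0,2W)$ is independent of $Y_2$. The variable $\|J(\chi-\widetilde\chi)\|^2$ has mean at least $\ell m/2-2$ and variance at most four times its mean. Hence $\|Y_2'J(\chi-\widetilde\chi)\|\ge c\sqrt{pm}$ with probability $0.9$, which is \eqref{goal}.

Suppose next that $m(m/n)^\alpha>L_3\sqrt{pm}$. Take $\omega=c_1(m/n)^\alpha$ and $\ell=4\omega^2m/p$. For small $c_1$, \eqref{ell} follows from \eqref{budget}, and $\ell\ge4c_1^2L_3^2$ is large. The divergence from the law at $v=0$ is
\[
-\tfrac12\log\det\{I-\omega^2\|v\|^2\Psi^2(I+\ell\Psi)^{-1}\}\le\omega^2m/\ell=p/4\le(p-1)/2 ,
\]
so \eqref{fano} holds. Given $v$, the vector $Y_2'J\chi$ has mean $-\omega\tr(JW\Psi)v$. Since $W\succeq\Psi/4$, we have $\tr(JW\Psi)\ge\tr\Psi^2/4-3\ge cm$. The means for different $v$ are thus at least $c\omega m$ apart.

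By Wick's formula, each coordinate of $Y_2'J\chi$ has conditional variance at most $2\tr W$. Use $W\preceq I$ on $u_j$ for $j<M=\lceil m\ell^{1/3}\rceil$, and $W\preceq\ell\Psi$ on the other $u_j$. This gives
\[
\tr W\le M+\frac{\ell n^2}{4M^2}\tr(D\Psi D')\le Cm\ell^{1/3}.
\]
The total conditional variance is at most $Cpm\ell^{1/3}=4C(\omega m)^2\ell^{-2/3}$. For large $L_3$, Chebyshev's inequality and \eqref{fano} give \eqref{goal}.

\medskip\noindent\textbf{Part V: Conclusion.}
By \eqref{balance} we must yield $c\min\{1,V(m_\circ)\}$. Recall that $\beta(m_0)=\sigma$.

If $V(m_0)<L_1\sigma$, then $V(m_\circ)\le L_1\beta(m_\circ)\le L_1\sigma$. Use Part II at $m_\circ$ when $m_\circ\le L_2p$, and Part IV otherwise. If $V(m_0)\ge L_1\sigma$ and $L_1\sigma\le1$, then $m_\circ=m_0$ and Part III applies. If $V(m_0)\ge L_1\sigma>1$, use Part II with $m=\min(m_0,p)$. There $\beta(m)\ge\sigma>1/L_1$ and $V(m)\ge\min(1,p/a)\ge\sigma^2$, so it yields a constant.
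\end{proof}

\begin{proof}[Proof of Theorem \ref{maf}]
We again take $\Sigma=I$.

\medskip\noindent\textbf{Part I: Upper bound.}
The MAFs are the $\Phi$-factors for $\Phi=T-k_\varepsilon I$. By (N1), $\|\E X'X-I\|\le K/n$, and $\E X'D'DX=(1-1/n)\{2I-\Gamma(1)-\Gamma(1)'\}$. So $\|\E X'\Phi X\|\le\eta+C/n$. Put $g=k-k_\varepsilon$. We may assume $\sqrt{p/n}\le g\theta$, and then $p/(ng)\le\sqrt{p/n}$. Lemma \ref{square} with $\nu=\eta+C\sqrt{p/n}$ and $\|\widetilde F-F\|\le2/g$ gives (a).

\medskip\noindent\textbf{Part II: Lower bound.}
Let $y=PF/\|PF\|$, and write $y=F\cos\phi+z\sin\phi$ with $0<\phi<\pi/2$ and $z$ a unit vector orthogonal to $\one$ and $F$. By Lemma \ref{basic}, the following two bounds hold with probability $0.95$:
\begin{gather*}
\|PTP\|\le C\|Z'TZ\|\le C(\theta+\sqrt{p/n}),\\
\sin\phi=\min_w\|F(1-B'w)-Xw\|\ge c\min_w(|1-B'w|+\|w\|)\ge c .
\end{gather*}
Let $\widehat\lambda$ be the eigenvalue of the first MAF. Then
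\begin{equation}\label{resid}
\|(P-yy')Ty\|\le\|(PTP-\widehat\lambda I)y\|\le2\|PTP\|\sin(\Y_{MAF},\Y_{CCA}).
\end{equation}

The law of $Z$ is invariant under orthogonal maps of $\R^n$ that fix $\one$ and $F$. Hence $z$ is uniform on its sphere. Given $y$, the range of $P-yy'$, which is $\spn Z\cap F^\perp$, is a uniformly distributed $(p-1)$-dimensional subspace of $\{\one,F,z\}^\perp$. Let $\Pi$ project onto the latter space. With probability $0.99$ we then have $\|(P-yy')Ty\|\ge c\sqrt{p/n}\,\|\Pi Ty\|$.

Since $\|T\|\le1$, $\tr T=1$ and $\tr T^2=n/2$, the quantities $z'Tz$, $F'Tz$, $F'T^2z$ and $z'T^2z-1/2$ tend to zero in probability, uniformly in $F$. It follows that $\|\Pi Ty\|^2\ge\frac12\sin^2\phi-o_P(1)$. For large $n$, the left side of \eqref{resid} is thus at least $c\sqrt{p/n}$ on an event of probability $0.9$ on which the bound for $\|PTP\|$ also holds. This proves (b).
\end{proof}

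\end{document}
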